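# A NONLINEAR LYAPUNOV THEOREM FOR QUASICONVEX SET FUNCTIONS ON SATURATED MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Lyapunov type theorem for set functions that are quasiconvex along Morris sequences. On a saturated measure space, every vector of values taken by the weak\* relaxations of countably many lower semicontinuous quasiconvex set functions is taken at a measurable set. Consequently, feasible problems with such data have optimal sets, and for convex constraints the surrogate duality gap vanishes without a constraint qualification. Each of these three properties characterizes saturation. We also show that the conjecture of Kuroiwa, Lee and Suzuki on countable intersections of convex subfamilies fails on every atomless space, and that a weakened form holds precisely on saturated spaces.

*Mathematics Subject Classification.* 26B25, 28A10, 46N10, 49J45, 49N15.

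*Key words and phrases.* Quasiconvex set function, Lyapunov theorem, saturated measure space, surrogate duality.

## 1. Introduction

In many optimization problems the unknown is a measurable set. Morris [15] introduced convex set functions on an atomless measure space by replacing convex combinations with increasingly fine mixtures of two sets. The theory was later extended to quasiconvex set functions [10, 11] and to functions of several sets [3]. It is linked to ordinary convex analysis through weak\* closures, see [2, 22]. Kuroiwa, Lee and Suzuki [9] proved surrogate duality for an upper semicontinuous quasiconvex objective and finitely many convex constraints under the Slater condition; see also [20].

Morris's definition supplies a substitute for linear structure, but no evident substitute for compactness. In [9] the primal value is an infimum, and it is the closure of the image set that is shown to be convex. Convexity of non-strict level sets is left open there, and is reduced to the conjecture that countable intersections of convex subfamilies are convex. We show that the obstacle to exact results is the customary assumption that $L_1$ is separable.

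A measure space is *saturated* if $L_1(E)$ is nonseparable for every set $E$ of positive measure. Uncountable powers of Lebesgue measure and atomless Loeb spaces are saturated [7], while Lebesgue measure itself is not. For problems built from integrals, the role of saturation is well understood. It governs Lyapunov's convexity theorem in Banach spaces [5, 8], purification of measure-valued maps [13, 16], and existence for nonconvex integral functionals [17]. Existence results for special classes of set functions appear in [4, 18]. These results do not cover Morris's class: a convex set function need not be determined by countably many integrals (Example 4.4).

Our main result, Theorem 4.2, is the following. Let $F_1,F_2,\ldots$ be lower semicontinuous quasiconvex set functions on a saturated space, and let $\overline F_j$ be their weak\* relaxations to $[0,1]$-valued functions. For every countably generated sub-$\sigma$-algebra $\mathcal B$, there is a single measurable function $\theta$ such that
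$$
F_j(\{\theta<f\})=\overline F_j(f)
$$
for all $j$ and all $\mathcal B$-measurable $f$ with $0\le f\le1$. The number of functions may be any cardinal below the least Maharam type of the space, and this bound is sharp.

From this we obtain, on saturated spaces and for lower semicontinuous data, existence of optimal sets, a zero surrogate duality gap without a constraint qualification, and a minimax theorem. The main work is in these positive results. The converses and the answer to the conjecture of [9] are elementary.

The key observation is that one particular Morris sequence forces the weak\* closure of every convex subfamily to be asymptotically invariant under $f\mapsto f\pm f(1-f)$ with rapidly oscillating signs. On a saturated space the invariance can be made exact, and iteration drives $f$ to a characteristic function. The scalar recursion and its martingale convergence are familiar from Arıkan's polarization of the erasure channel [1].

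Section 2 fixes the definitions. Section 3 proves the asymptotic invariance and a separation theorem, both on arbitrary atomless spaces. Section 4 contains the main theorem, and Section 5 applies it to optimization. Section 6 treats the converses and the conjecture. Section 7 extends exact relaxation to $n$-set functions and to controls with values in a compact metric space.

## 2. Preliminaries

Throughout, $(X,\mathcal A,m)$ is an atomless finite measure space, normalized by $m(X)=1$. We do not assume that $L_1$ is separable. Sets that differ by a null set are identified, and $\mathcal A$ carries the metric $d(\Omega,\Lambda)=m(\Omega\triangle\Lambda)$. Put
$$
K=\{f\in L_\infty\mid 0\le f\le1\}.
$$
This set is convex and $w^*$-compact, and the characteristic functions are $w^*$-dense in it by Lyapunov's classical theorem. On bounded subsets of $L_\infty$, the $w^*$-topology agrees with the weak topology of $L_2$. For $\mathcal S\subset\mathcal A$, we write $\operatorname{cl}\mathcal S$ for the $w^*$-closure of $\{\chi_\Omega\mid\Omega\in\mathcal S\}$.

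For $f\in K$,
$$
\|f-\chi_\Omega\|_1=m(\Omega)+\int(1-2\chi_\Omega)f\,dm, \tag{2.1}
$$
which is affine and $w^*$-continuous in $f$. Hence $d$ and the $w^*$-topology induce the same topology on $\mathcal A$. Continuity and lower semicontinuity (lsc) of set functions refer to this topology.

A *Morris sequence* for $(\alpha,\Omega,\Lambda)\in[0,1]\times\mathcal A\times\mathcal A$ is a sequence $\Gamma_n=\Omega_n\cup\Lambda_n\cup(\Omega\cap\Lambda)$ with $\chi_{\Omega_n}\xrightarrow{w^*}(1-\alpha)\chi_{\Omega\setminus\Lambda}$ and $\chi_{\Lambda_n}\xrightarrow{w^*}\alpha\chi_{\Lambda\setminus\Omega}$. It satisfies
$$
\chi_{\Gamma_n}\xrightarrow{w^*}(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda. \tag{2.2}
$$
Conversely, any sequence with (2.2) and $\Omega\cap\Lambda\subset\Gamma_n\subset\Omega\cup\Lambda$ is a Morris sequence.

**Definition 2.1** ([9, 11, 15]). A subfamily $\mathcal S\subset\mathcal A$ is *convex* if, for all $\Omega,\Lambda\in\mathcal S$ and $\alpha\in[0,1]$, every Morris sequence for $(\alpha,\Omega,\Lambda)$ lies eventually in $\mathcal S$.

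A function $F:\mathcal A\to\mathbb R$ is *convex* if every Morris sequence for every $(\alpha,\Omega,\Lambda)$ satisfies
$$
\limsup_{n\to\infty}F(\Gamma_n)\le(1-\alpha)F(\Omega)+\alpha F(\Lambda).
$$
It is *quasiconvex* if the same holds with $\max\{F(\Omega),F(\Lambda)\}$ on the right.

In [9] these conditions are required along some subsequence of every Morris sequence. The two formulations agree, because subsequences of Morris sequences are Morris sequences.

If $F$ is quasiconvex, then $L(F,<,\beta)=\{\Omega\mid F(\Omega)<\beta\}$ is convex for each $\beta$, see [9, Theorem 2.6]. By (2.2), every convex $w^*$-continuous function on $K$ restricts to a convex set function.

**Definition 2.2.** Write $\operatorname{dens}$ for the least cardinality of a dense subset, and put
$$
\kappa=\min\{\operatorname{dens}L_1(E)\mid E\in\mathcal A,\ m(E)>0\}.
$$
The space is *saturated* if $\kappa>\aleph_0$.

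By Maharam's theorem [14], $X$ splits into countably many pieces, each with normalized measure algebra isomorphic to that of $[0,1]^\tau$ for some cardinal $\tau\ge\kappa$. Using $\kappa$ coordinates on every piece, we obtain independent functions $U_\xi$, $\xi<\kappa$, uniformly distributed on $[0,1]$. We fix them and put
$$
e_\xi=2\chi_{\{U_\xi<1/2\}}-1.
$$
A *sign* is a measurable function with values $\pm1$. A uniformly bounded orthogonal sequence is $w^*$-null. Therefore, along any sequence of distinct indices, the signs $e_\xi$ tend to $0$ in the $w^*$-topology, and the sets
$$
\Gamma_\xi=(\Omega\cap\{U_\xi\ge\alpha\})\cup(\Lambda\cap\{U_\xi<\alpha\}) \tag{2.3}
$$
form a Morris sequence for $(\alpha,\Omega,\Lambda)$.

As in the linear theory [5, 8], saturation enters through a count of independent directions. We use the following form.

> **(C)** If real numbers $s_\xi$ tend to $s$ along every sequence of distinct indices, then $s_\xi=s$ for all but countably many $\xi$.

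Indeed, each set $\{\xi\mid|s_\xi-s|>1/k\}$ is finite.

The *relaxation* of $F:\mathcal A\to\mathbb R$ is the $w^*$-lsc function $\overline F:K\to[-\infty,\infty]$ given by
$$
\overline F(f)=\sup_V\,\inf\{F(\Omega)\mid\chi_\Omega\in V\},
$$
where $V$ runs over the $w^*$-neighborhoods of $f$. Equivalently,
$$
\overline F(f)=\inf\{q\in\mathbb Q\mid f\in\operatorname{cl}L(F,<,q)\}. \tag{2.4}
$$
If $F$ is lsc, then $\overline F(\chi_\Omega)=F(\Omega)$ by (2.1). The next facts are standard; compare [2, 22].

**Lemma 2.3.** *If $\mathcal S$ is a convex subfamily, then $\operatorname{cl}\mathcal S$ is convex. If $F$ is quasiconvex, then $\overline F$ has convex sublevel sets. If $F$ is convex, then $\overline F$ has a convex epigraph.*

*Proof.* By (2.2) and (2.3), $\operatorname{cl}\mathcal S$ contains the segment between $\chi_\Omega$ and $\chi_\Lambda$ whenever $\Omega,\Lambda\in\mathcal S$. Taking limits in the endpoints gives the first assertion. The second follows from
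$$
\{\overline F\le\beta\}=\bigcap_{q>\beta}\operatorname{cl}L(F,<,q).
$$
The epigraph of $\overline F$ is the closure of $\{(\chi_\Omega,s)\mid F(\Omega)\le s\}$. If $F$ is convex, this closure contains the segment between any two points of the latter set, so it is convex. ∎

For a nonempty convex subfamily $\mathcal S$, define
$$
\rho_{\mathcal S}(g)=\inf\{\|g-h\|_1\mid h\in\operatorname{cl}\mathcal S\},\qquad g\in L_2.
$$
This function is convex and $1$-Lipschitz for $\|\cdot\|_1$, hence weakly lsc on $L_2$. Its zero set is $\operatorname{cl}\mathcal S$. By (2.1),
$$
\rho_{\mathcal S}(\chi_\Omega)=d(\Omega,\mathcal S). \tag{2.5}
$$

## 3. Polarization of convex subfamilies

No saturation is assumed in this section. For a sign $r$ and $f\in K$, put
$$
p_r(f)=f+r f(1-f).
$$
Both $t\mapsto2t-t^2$ and $t\mapsto t^2$ are increasing maps of $[0,1]$ onto itself, so $p_r(f)\in K$. For $f,g\in K$,
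$$
|p_r(f)-p_r(g)|=|f-g|\bigl(1+r(1-f-g)\bigr)\le2|f-g|. \tag{3.1}
$$

**Theorem 3.1.** *Let $\mathcal S$ be a nonempty convex subfamily, and let $r_n$ be signs with $r_n\xrightarrow{w^*}0$. Then, for every $f\in K$,*
$$
\lim_{n\to\infty}\rho_{\mathcal S}(p_{r_n}(f))=\rho_{\mathcal S}(f).
$$

*Proof.* Write $\rho=\rho_{\mathcal S}$, and consider
$$
D=\{(g,h)\in L_2\times L_2\mid\rho(g+r_nh)\to0\}.
$$
Since $\rho$ is nonnegative and convex, $D$ is convex. It is norm closed, because
$$
|\rho(g+r_nh)-\rho(g'+r_nh')|\le\|g-g'\|_1+\|h-h'\|_1
$$
for all $n$. Hence $D$ is weakly closed.

For $a,b\in K$, let
$$
T(a,b)=\Bigl(\frac{a+b}2,\ \frac{a+b}2-ab\Bigr).
$$
Suppose that $a=\chi_\Omega$ and $b=\chi_\Lambda$ with $\Omega,\Lambda\in\mathcal S$. The sets
$$
\Gamma_n=(\Omega\cap\Lambda)\cup\bigl((\Omega\triangle\Lambda)\cap\{r_n=1\}\bigr)
$$
satisfy
$$
\chi_{\Gamma_n}=\frac{a+b}2+r_n\Bigl(\frac{a+b}2-ab\Bigr).
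$$
They form a Morris sequence for $(1/2,\Omega,\Lambda)$, so they lie eventually in $\mathcal S$. Thus $T(a,b)\in D$.

The map $T$ is weakly continuous in each variable separately. Passing to the closure first in $b$ and then in $a$, we get $T(a,b)\in D$ for all $a,b\in\operatorname{cl}\mathcal S$. In particular, $T(g,g)=(g,g(1-g))$ belongs to $D$ for $g\in\operatorname{cl}\mathcal S$. This means that
$$
\rho(p_{r_n}(g))\to0\qquad(g\in\operatorname{cl}\mathcal S). \tag{3.2}
$$

Now let $f\in K$ and $g\in\operatorname{cl}\mathcal S$. The equality in (3.1) shows that $\|p_{r_n}(f)-p_{r_n}(g)\|_1\to\|f-g\|_1$. Using (3.2) and taking the infimum over $g$, we obtain $\limsup_n\rho(p_{r_n}(f))\le\rho(f)$. On the other hand, $p_{r_n}(f)\xrightarrow{w^*}f$ and $\rho$ is weakly lsc, so $\liminf_n\rho(p_{r_n}(f))\ge\rho(f)$. ∎

A first consequence, valid also in the separable setting of [9], is that two convex subfamilies are separated by a signed measure with the best possible margin.

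**Theorem 3.2.** *Let $\mathcal S_1,\mathcal S_2$ be nonempty convex subfamilies. Then*
$$
\inf_{\Omega\in\mathcal S_1,\ \Lambda\in\mathcal S_2}d(\Omega,\Lambda)
=\max_{\|v\|_\infty\le1}\left\{\inf_{\Omega\in\mathcal S_1}\int_\Omega v\,dm-\sup_{\Lambda\in\mathcal S_2}\int_\Lambda v\,dm\right\}.
$$

*Proof.* Let $\delta$ denote the left side. For each admissible $v$, the expression in braces is at most $\delta$.

Take $f_j\in\operatorname{cl}\mathcal S_j$ and $c>\|f_1-f_2\|_1$. The set
$$
V=\{g\in K\mid\rho_{\mathcal S_1}(g)+\rho_{\mathcal S_2}(g)<c\}
$$
contains $f_1$. Put $s=\sup_{g\in V}\|g\|_2^2$, and choose a $w^*$-null sequence of signs $r_n$. If $g\in V$, then $p_{r_n}(g)\in V$ for large $n$ by Theorem 3.1, and
$$
\|p_{r_n}(g)\|_2^2\to\|g\|_2^2+\|g(1-g)\|_2^2.
$$
Therefore $\|g(1-g)\|_2^2\le s-\|g\|_2^2$. The set $\Gamma=\{g>1/2\}$ satisfies $|g-\chi_\Gamma|\le2g(1-g)$, so (2.5) gives
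$$
\delta\le d(\Gamma,\mathcal S_1)+d(\Gamma,\mathcal S_2)\le c+4\bigl(s-\|g\|_2^2\bigr)^{1/2}.
$$
Letting $\|g\|_2^2\to s$ yields $\delta\le c$.

Thus the convex set $\operatorname{cl}\mathcal S_1-\operatorname{cl}\mathcal S_2$ misses the open ball of radius $\delta$ about $0$ in $L_1$. If $\delta>0$, the Hahn–Banach theorem provides $v$ with $\|v\|_\infty=1$ and $\int vh\,dm\ge\delta$ for all $h$ in this set. If $\delta=0$, take $v=0$. ∎

## 4. Exact relaxation

For a sub-$\sigma$-algebra $\mathcal B\subset\mathcal A$, let $K(\mathcal B)$ consist of the $\mathcal B$-measurable elements of $K$.

**Theorem 4.1.** *Assume that the space is saturated. Let $\mathcal S_j$, $j\in J$, be nonempty convex subfamilies with $|J|<\kappa$, and let $\mathcal B$ be a sub-$\sigma$-algebra with $\operatorname{dens}L_1(\mathcal B)<\kappa$. Then there is a measurable $\theta:X\to[0,1]$, uniformly distributed and independent of $\mathcal B$, such that*
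$$
d(\{\theta<f\},\mathcal S_j)=\rho_{\mathcal S_j}(f)\qquad(j\in J,\ f\in K(\mathcal B)).
$$

*Proof.* Write $\rho_j=\rho_{\mathcal S_j}$, and put $\tau=\max\{\aleph_0,|J|,\operatorname{dens}L_1(\mathcal B)\}<\kappa$.

We first construct signs $r_1,r_2,\ldots$ such that, with $\mathcal B_0=\mathcal B$ and $\mathcal B_n=\sigma(\mathcal B_{n-1},r_n)$,
$$
\mathbb E[r_n\mid\mathcal B_{n-1}]=0,\qquad
\rho_j(p_{r_n}(g))=\rho_j(g)\quad(j\in J,\ g\in K(\mathcal B_{n-1})). \tag{4.1}
$$
Suppose that $r_1,\ldots,r_{n-1}$ are chosen. Then $K(\mathcal B_{n-1})$ has an $L_1$-dense subset $Q$ with $|Q|\le\tau$. For each $g\in Q$ and $j\in J$, Theorem 3.1 and (C) show that each of the equalities
$$
\int e_\xi g\,dm=0,\qquad\rho_j(p_{e_\xi}(g))=\rho_j(g)
$$
fails for only countably many $\xi$. At most $\tau$ indices are excluded altogether. Choose any remaining $\xi$, and put $r_n=e_\xi$. By (3.1), the equalities extend from $Q$ to $K(\mathcal B_{n-1})$, which gives (4.1).

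For $x\in X$ and $t\in[0,1]$, define
$$
M_0(x,t)=t,\qquad M_n(x,t)=M_{n-1}(x,t)+r_n(x)M_{n-1}(x,t)\bigl(1-M_{n-1}(x,t)\bigr).
$$
Each $M_n(x,\cdot)$ is increasing, and $M_n(x,1)=1$.

Fix $f\in K(\mathcal B)$, and let $f_n(x)=M_n(x,f(x))$. Then $f_n=p_{r_n}(f_{n-1})\in K(\mathcal B_n)$. By (4.1), $(f_n)$ is a bounded martingale with $\rho_j(f_n)=\rho_j(f)$ for all $j$ and $n$. It converges almost everywhere and in $L_1$. Since
$$
f_n(1-f_n)=|f_{n+1}-f_n|\to0\quad\text{a.e.},
$$
its limit is the characteristic function of a set $P(f)$. By $L_1$-convergence and (2.5),
$$
\mathbb E[\chi_{P(f)}\mid\mathcal B]=f,\qquad d(P(f),\mathcal S_j)=\rho_j(f)\quad(j\in J). \tag{4.2}
$$

It remains to express $P$ by a threshold. Define the measurable function
$$
\theta(x)=\inf\Bigl\{t\in\mathbb Q\cap[0,1]\ \Big|\ \limsup_nM_n(x,t)=1\Bigr\}.
$$
Monotonicity of $M_n(x,\cdot)$ gives, up to null sets,
$$
\{\theta<f\}\subset P(f)\subset\{\theta\le f\}. \tag{4.3}
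$$
Applying (4.2) and (4.3) to constant functions, we find
$$
m(B\cap\{\theta<t\})\le t\,m(B)\le m(B\cap\{\theta\le t\})
$$
for all $B\in\mathcal B$ and $t\in[0,1]$. It follows that $m(B\cap\{\theta\le t\})=t\,m(B)$, so $\theta$ is uniform and independent of $\mathcal B$. In particular, $\{\theta=f\}$ is null for every $f\in K(\mathcal B)$. Hence $P(f)=\{\theta<f\}$. ∎

We can now prove the main theorem.

**Theorem 4.2.** *Assume that the space is saturated. Let $F_j:\mathcal A\to\mathbb R$, $j\in J$, be lsc quasiconvex set functions with $|J|<\kappa$, and let $\mathcal B$ be a sub-$\sigma$-algebra with $\operatorname{dens}L_1(\mathcal B)<\kappa$. Then there is a uniformly distributed $\theta:X\to[0,1]$, independent of $\mathcal B$, such that*
$$
F_j(\{\theta<f\})=\overline F_j(f)\qquad(j\in J,\ f\in K(\mathcal B)).
$$
*The map $f\mapsto\{\theta<f\}$ is an isometry from $(K(\mathcal B),\|\cdot\|_1)$ into $(\mathcal A,d)$. Moreover, each $\overline F_j$ is real-valued, and*
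$$
\{(F_j(\Omega))_{j\in J}\mid\Omega\in\mathcal A\}=\{(\overline F_j(f))_{j\in J}\mid f\in K\}. \tag{4.4}
$$

*Proof.* Apply Theorem 4.1 to the nonempty families among $L(F_j,<,q)$, $j\in J$, $q\in\mathbb Q$. There are fewer than $\kappa$ of them. For $f\in K(\mathcal B)$ and $\Omega=\{\theta<f\}$, we obtain
$$
f\in\operatorname{cl}L(F_j,<,q)\iff\chi_\Omega\in\operatorname{cl}L(F_j,<,q)
$$
for all $j$ and $q$. By (2.4) and lower semicontinuity, $\overline F_j(f)=\overline F_j(\chi_\Omega)=F_j(\Omega)$.

The isometry property holds because $\theta$ is uniform and independent of $\mathcal B$. Every $f\in K$ is measurable for a countably generated $\sigma$-algebra, which proves the last assertions. ∎

The proof of [9, Theorem 3.1] uses convexity of the closure of an image set. On a saturated space, no closure is needed.

**Corollary 4.3.** *Assume that the space is saturated. Let $F$ be lsc quasiconvex, let $G_i$, $i\in I$, be lsc convex, and let $|I|<\kappa$. For each $\beta\in\mathbb R$, the set*
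$$
A_\beta=\{z\in\mathbb R^I\mid\exists\,\Omega\in\mathcal A:\ F(\Omega)\le\beta,\ G_i(\Omega)\le z_i\ \forall i\in I\}
$$
*is convex and closed in the product topology.*

*Proof.* By (4.4), $A_\beta$ is the projection to $\mathbb R^I$ of
$$
\{(f,z)\in K\times\mathbb R^I\mid\overline F(f)\le\beta,\ \overline G_i(f)\le z_i\ \forall i\in I\}.
$$
This set is closed, and it is convex by Lemma 2.3. Projection along the compact factor $K$ preserves both properties. ∎

The next example shows that Theorem 4.2 reaches beyond functions of fewer than $\kappa$ integrals. It also shows that $\theta$ cannot always be selected from a given large independent family.

**Example 4.4.** On a saturated space, put $f_0=U_0$ and, for $0<\xi<\kappa$,
$$
\Omega_\xi=\{U_\xi<f_0\},\qquad\Omega'_\xi=\{1-U_\xi<f_0\}.
$$
The functions $\chi_{\Omega_\xi}-f_0$ are pairwise orthogonal, and so are the functions $\chi_{\Omega'_\xi}-f_0$. Thus both $\chi_{\Omega_\xi}$ and $\chi_{\Omega'_\xi}$ tend to $f_0$ in the $w^*$-topology along distinct indices. For $\xi\ne\eta$,
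$$
d(\Omega_\xi,\Omega_\eta)=d(\Omega'_\xi,\Omega_\eta)=\tfrac13,\qquad d(\Omega'_\xi,\Omega_\xi)=\tfrac12.
$$
Define the $1$-Lipschitz set function
$$
F(\Omega)=\sup_{0<\xi<\kappa}\bigl(\tfrac1{20}-d(\Omega,\Omega_\xi)\bigr)_+.
$$

We claim that $F$ is convex. Let $(\Gamma_n)$ be a Morris sequence with limit $g$. Since $g$ takes at most four values, $m(\{|g-f_0|\le s\})\le8s$, and hence $\|g-f_0\|_1\ge1/16$. Each $\Gamma_n$ is within $1/20$ of at most one $\Omega_\xi$. If infinitely many indices $\xi$ occurred in this way, weak lower semicontinuity of the norm would give $\|g-f_0\|_1\le1/20$, which is impossible. So, along the sequence, $F$ agrees with a maximum of finitely many of its terms. By (2.1), that maximum is a convex set function, and it is at most $F$. This proves the claim.

We have $F(\Omega_\xi)=1/20$ and $F(\Omega'_\xi)=0$, so $\overline F(f_0)=0$. Thus none of the thresholds $U_\xi$, $\xi>0$, reproduces the value $\overline F(f_0)$. Moreover, given fewer than $\kappa$ functions $v\in L_1$, (C) provides an index $\xi$ with $\int_{\Omega_\xi}v\,dm=\int_{\Omega'_\xi}v\,dm$ for all of them. Therefore $F$ is not a function of these integrals.

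## 5. Optimal sets and surrogate duality

We turn to the problem
$$
\begin{cases}\text{minimize }F(\Omega),\\ \text{subject to }G_i(\Omega)\le0\quad(i\in I),\end{cases}
$$
where $F$ and $G_i$ are real-valued on $\mathcal A$. Let $\mathcal S$ denote the feasible family.

**Theorem 5.1.** *Assume that the space is saturated, $|I|<\kappa$, and $\mathcal S\ne\emptyset$. If $F$ and all $G_i$ are lsc quasiconvex, then an optimal set exists, and*
$$
\min_{\Omega\in\mathcal S}F(\Omega)=\min\{\overline F(f)\mid f\in K,\ \overline G_i(f)\le0\ \forall i\in I\}.
$$

*Proof.* On the right, a $w^*$-lsc function is minimized over a nonempty $w^*$-compact set, so the minimum is attained. By (4.4), the two problems have the same set of feasible objective values. ∎

**Remark 5.2.** Lower semicontinuity cannot be omitted. Let $F(\emptyset)=1$, and let $F(\Omega)=m(\Omega)$ otherwise. Distinguishing whether the limit in (2.2) is zero shows that $F$ is convex. It has no minimum.

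Write $\mathbb R_+^{(I)}$ for the nonnegative finitely supported vectors. For a compact metric space $I$, write $M_+(I)$ for the finite nonnegative Borel measures on $I$.

**Theorem 5.3.** *Assume that the space is saturated, $F$ is lsc quasiconvex, all $G_i$ are lsc convex, and $\mathcal S\ne\emptyset$.*

(i) *If $|I|<\kappa$, then*
$$
\min_{\Omega\in\mathcal S}F(\Omega)=\sup_{\lambda\in\mathbb R_+^{(I)}}\min\Bigl\{F(\Omega)\ \Big|\ \sum_{i\in I}\lambda_iG_i(\Omega)\le0\Bigr\}.
$$

(ii) *Suppose instead that $I$ is a nonempty compact metric space and that $i\mapsto G_i(\Omega)$ is continuous for each $\Omega$. If $F$ is continuous and some $\Omega_1$ satisfies $G_i(\Omega_1)<0$ for all $i$, then*
$$
\min_{\Omega\in\mathcal S}F(\Omega)=\max_{\lambda\in M_+(I)}\inf\Bigl\{F(\Omega)\ \Big|\ \int_IG_i(\Omega)\,d\lambda(i)\le0\Bigr\}.
$$

*Proof.* Put $\mu=\inf_{\mathcal S}F$. Every surrogate feasible family contains $\mathcal S$, so every surrogate value is at most $\mu$.

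(i) Finite nonnegative combinations of lsc convex set functions are lsc convex. Hence all the minima exist by Theorem 5.1.

Let $\beta<\mu$. The closed convex set $A_\beta$ of Corollary 4.3 does not contain $0$. If it is empty, then $\lambda=0$ gives a surrogate value at least $\beta$. Otherwise, strict separation in $\mathbb R^I$ gives a finitely supported $\lambda$ with
$$
\inf_{z\in A_\beta}\sum_i\lambda_iz_i>0.
$$
Since $A_\beta$ is stable under increasing any coordinate, $\lambda\ge0$. Now $F(\Omega)\le\beta$ implies $\sum_i\lambda_iG_i(\Omega)>0$, so the surrogate value at $\lambda$ is at least $\beta$. Let $\beta\uparrow\mu$.

(ii) Choose a countable dense set $I_0\subset I$. The constraints indexed by $I_0$ already define $\mathcal S$, so the primal minimum exists.

Given $\Omega,\Lambda\in\mathcal A$, apply Theorem 4.2 to $F$ and $G_i$, $i\in I_0$, with $\mathcal B=\sigma(\Omega,\Lambda)$. By Lemma 2.3, the sets $\Gamma_\alpha=\{\theta<(1-\alpha)\chi_\Omega+\alpha\chi_\Lambda\}$, $0\le\alpha\le1$, satisfy
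$$
\begin{gathered}
F(\Gamma_\alpha)\le\max\{F(\Omega),F(\Lambda)\},\qquad d(\Gamma_\alpha,\Omega)=\alpha\,d(\Omega,\Lambda),\\
G_i(\Gamma_\alpha)\le(1-\alpha)G_i(\Omega)+\alpha G_i(\Lambda).
\end{gathered}\tag{5.1}
$$
The last inequality extends from $I_0$ to $I$ by continuity.

We finish with the separation argument of [9]. By (5.1),
$$
A=\{z\in C(I)\mid\exists\,\Omega:\ F(\Omega)<\mu,\ G_i(\Omega)\le z(i)\ \forall i\in I\}
$$
is convex. It misses the open cone of strictly negative functions. If $A$ is empty, take $\lambda=0$. Otherwise, separation gives a nonzero $\lambda\in M_+(I)$ with $\int z\,d\lambda\ge0$ for all $z\in A$.

Suppose that $F(\Omega)<\mu$ and $\int G_i(\Omega)\,d\lambda(i)\le0$. Use (5.1) with $\Lambda=\Omega_1$. For small $\alpha>0$, continuity gives $F(\Gamma_\alpha)<\mu$, while $\int G_i(\Gamma_\alpha)\,d\lambda(i)<0$. This contradicts the choice of $\lambda$. Hence its surrogate value is $\mu$. ∎

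Part (i) does not assert that the dual supremum is attained.

Minimax theorems for set functions were studied in [6]. Exact relaxation carries Sion's theorem over to this setting.

**Theorem 5.4.** *Assume that the space is saturated, and let $Y$ be a nonempty separable convex subset of a normed space. Let $H:\mathcal A\times Y\to\mathbb R$ be lsc quasiconvex in the first variable, and continuous and quasiconcave in the second. Then*
$$
\min_{\Omega\in\mathcal A}\sup_{y\in Y}H(\Omega,y)=\sup_{y\in Y}\min_{\Omega\in\mathcal A}H(\Omega,y).
$$

*Proof.* Let $\overline H(\cdot,y)$ be the relaxation of $H(\cdot,y)$. Given $f\in K$ and a countable set $Y_0\subset Y$, (4.4) provides $\Omega$ with $\overline H(f,\cdot)=H(\Omega,\cdot)$ on $Y_0$. Continuity and quasiconcavity can be tested on countable sets, so $\overline H(f,\cdot)$ has both properties. Taking $Y_0$ dense, we conclude that
$$
\{\overline H(f,\cdot)\mid f\in K\}=\{H(\Omega,\cdot)\mid\Omega\in\mathcal A\}.
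$$
Sion's theorem [19] gives the minimax equality for a function that is lsc quasiconvex in a variable ranging over a compact convex set, and upper semicontinuous quasiconcave in a variable ranging over a convex set. Apply it to $\overline H$ on $K\times Y$. ∎

## 6. Necessity of saturation and countable intersections

The conjecture in [9, Remark 2.7] states that a countable intersection of convex subfamilies is convex. In this form it fails on every atomless space.

**Example 6.1.** The convex subfamilies $\{\Omega\mid m(\Omega)<1/2+1/k\}$ have intersection $\mathcal T=\{\Omega\mid m(\Omega)\le1/2\}$. Choose $\Omega$ with $m(\Omega)=1/2$. The sets
$$
\Gamma_n=\Bigl\{U_n<\frac12+\frac1{n+2}\Bigr\},\qquad n\ge1,
$$
form a Morris sequence for $(1/2,\Omega,X\setminus\Omega)$, and none of them belongs to $\mathcal T$. Thus even the set function $m$ has a nonconvex non-strict level set.

This example exploits the requirement on *every* Morris sequence. We therefore call $\mathcal T$ *weakly convex* if, for all $\Omega,\Lambda\in\mathcal T$ and $\alpha\in[0,1]$, *some* Morris sequence for $(\alpha,\Omega,\Lambda)$ lies in $\mathcal T$. When $L_1$ is separable, the next proposition shows that every closed family, weakly convex or not, is a countable intersection of convex subfamilies.

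**Proposition 6.2.** *Let $m(E)>0$, let $\tau=\operatorname{dens}L_1(E)$, and let $\mathcal T$ be a $d$-closed family of measurable subsets of $E$. Then $\mathcal T$ is the solution set of at most $\tau$ inequalities of the form $\int_\Omega v\,dm\le c$ with $v\in L_\infty$.*

*If $\tau=\aleph_0$, there is a convex, $w^*$-continuous, $L_1$-Lipschitz function $g_{\mathcal T}:K\to[0,\infty)$ such that $g_{\mathcal T}(\chi_\Omega)=0$ exactly when $\Omega\in\mathcal T$. In this case $\mathcal T$ is a countable intersection of convex subfamilies.*

*Proof.* In the metric space of measurable subsets of $E$, the complement of $\mathcal T$ is a union of at most $\tau$ open balls, with centers $\Lambda_i$ and radii $\varepsilon_i\le1$. Thus $\mathcal T$ is defined by $m(\Omega\setminus E)\le0$ and $d(\Omega,\Lambda_i)\ge\varepsilon_i$. These inequalities have the stated form by (2.1).

In the countable case, put
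$$
g_{\mathcal T}(f)=\int_{X\setminus E}f\,dm+\sum_{i\ge1}2^{-i}\bigl(\varepsilon_i-\|f-\chi_{\Lambda_i}\|_1\bigr)_+.
$$
Its properties follow from (2.1) and uniform convergence. Finally, $\mathcal T=\bigcap_k\{\Omega\mid g_{\mathcal T}(\chi_\Omega)<1/k\}$. ∎

**Theorem 6.3.** *For an atomless probability space, the following statements are equivalent.*

(i) *The space is saturated.*

(ii) *Equality (4.4) holds for every countable family of lsc quasiconvex set functions.*

(iii) *Every feasible problem with an lsc quasiconvex objective and countably many lsc quasiconvex constraints has an optimal set.*

(iv) *Every Lipschitz convex set function attains its minimum on $\mathcal A$.*

(v) *Every feasible problem with an lsc quasiconvex objective and finitely many lsc convex constraints satisfies*
$$
\inf_{\Omega\in\mathcal S}F(\Omega)=\sup_{\lambda\ge0}\inf\Bigl\{F(\Omega)\ \Big|\ \sum_i\lambda_iG_i(\Omega)\le0\Bigr\}.
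$$

(vi) *Every countable intersection of convex subfamilies is weakly convex.*

*Proof.* Assume (i). Theorems 4.2, 5.1 and 5.3 give (ii)–(v). For (vi), let $\Omega,\Lambda\in\bigcap_k\mathcal S_k$ with each $\mathcal S_k$ convex, and consider the sets $\Gamma_\xi$ in (2.3). For each $k$, only finitely many indices $\xi$ satisfy $\Gamma_\xi\notin\mathcal S_k$. Since $\kappa$ is uncountable, infinitely many indices satisfy $\Gamma_\xi\in\bigcap_k\mathcal S_k$. They provide the required Morris sequence.

Now suppose that (i) fails, and choose $E$ with $m(E)>0$ and $L_1(E)$ separable. We first adapt Lyapunov's classical counterexample. Let $(v_k)$ be dense in the unit ball of $L_1(E)$, and put
$$
R(f)=\sum_{k\ge1}2^{-k}\left|\int_Ev_k\Bigl(f-\frac12\Bigr)dm\right|.
$$
This function is convex, Lipschitz and $w^*$-continuous on $K$. It vanishes exactly when $f=1/2$ on $E$. Its restriction to characteristic functions is therefore positive, and has infimum $0$ by density. So (ii), (iii) and (iv) fail.

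By Proposition 6.2, $\{\emptyset,E\}$ is a countable intersection of convex subfamilies. It is not weakly convex, so (vi) fails.

For (v), choose disjoint $E_1,E_2\subset E$ of positive measure, and let $\mathcal T=\{\emptyset,E_1,E_2\}$. With $\ell(f)=\int_{E_2}f\,dm$, define
$$
F(f)=\left|\frac2{m(E_1)}\int_{E_1}f\,dm-1\right|,\qquad G_1=\ell^2,\qquad G_2=g_{\mathcal T}-\ell.
$$
These functions are convex and $w^*$-continuous on $K$, and we restrict them to $\mathcal A$. The feasible family is $\{\emptyset,E_1\}$, so the primal value is $1$.

If $\lambda_2=0$, any subset of $E_1$ with measure $m(E_1)/2$ is surrogate feasible and has objective value $0$. Suppose that $\lambda_2>0$. For $0<t\le1/2$, the function $f_t=\frac12\chi_{E_1}+t\chi_{E_2}$ is a convex combination of $0$, $\chi_{E_1}$ and $\chi_{E_2}$. Hence $g_{\mathcal T}(f_t)=0$. For small $t$,
$$
F(f_t)=0,\qquad\lambda_1G_1(f_t)+\lambda_2G_2(f_t)=\lambda_1t^2m(E_2)^2-\lambda_2t\,m(E_2)<0.
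$$
By density and $w^*$-continuity, the surrogate value is again $0$. The duality gap is $1$, so (v) fails. ∎

**Remark 6.4.** The cardinal bounds in Theorems 4.2 and 5.1 are sharp on every saturated space. Choose $E$ with $\operatorname{dens}L_1(E)=\kappa$. Take sets $\Omega_n\subset E$, $n\ge1$, that are independent for the normalized measure on $E$ and have relative measures $1/2+1/(n+2)$. Their mutual distances are at least $m(E)/3$, so they form a closed family. By Proposition 6.2, it is the feasible family of $\kappa$ affine constraints. The objective $m$ has no minimum on it. Thus Theorem 5.1, and therefore (4.4), fails for $\kappa$ functions.

## 7. Functions of several sets and of controls

Let $Y$ be a nonempty compact metric space, and let $\mathcal U$ be the space of measurable maps $X\to Y$ with the topology of convergence in measure. For $u,v\in\mathcal U$ and $W\in\mathcal A$, let $[u,v]_W$ equal $u$ on $W$ and $v$ elsewhere. We call $F:\mathcal U\to\mathbb R$ *midpoint quasiconvex* if, for all $u,v\in\mathcal U$,
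$$
\limsup_nF([u,v]_{W_n})\le\max\{F(u),F(v)\}\quad\text{whenever }\chi_{W_n}\xrightarrow{w^*}\tfrac12.
$$
For $Y=\{0,1\}^n$, this includes the $n$-set functions that are convex or quasiconvex along all coordinatewise Morris sequences; compare [3, 11]. For $Y=\{1,\ldots,n\}$, the maps $u$ are measurable partitions.

Let $\mathcal Y$ be the set of Young measures, that is, measurable families $\nu=(\nu_x)$ of probability measures on $Y$. Its topology is generated by the maps $\nu\mapsto\int h(x)\nu_x(\varphi)\,dm(x)$ with $h\in L_1$ and $\varphi\in C(Y)$. We use the standard fact that $u\mapsto\delta_u$ is a topological embedding of $\mathcal U$ in $\mathcal Y$, see [21]. The relaxation $\overline F$ on $\mathcal Y$ is defined as before. Formula (2.4) remains valid, and $\overline F(\delta_u)=F(u)$ when $F$ is lsc.

**Theorem 7.1.** *Assume that the space is saturated. Let $F_j:\mathcal U\to\mathbb R$, $j\in J$, be lsc and midpoint quasiconvex, with $|J|<\kappa$. For every $\nu\in\mathcal Y$, there is $u\in\mathcal U$ such that $F_j(u)=\overline F_j(\nu)$ for all $j\in J$.*

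*Proof.* We combine the argument of Theorem 3.1 with Lindenstrauss's extreme point method [12].

Choose $(\varphi_k)$ dense in $\{\varphi\in C(Y)\mid0\le\varphi\le1\}$, and identify a finite signed measure $\pi$ on $Y$ with $(2^{-k}\pi(\varphi_k))_k\in\ell_2$. Then $\mathcal Y$ becomes a bounded closed convex subset of the Hilbert space $\mathcal H=L_2(X;\ell_2)$, and its topology is the weak topology. In particular, $\mathcal Y$ is compact.

For $j\in J$ and $q\in\mathbb Q$, let $C_{j,q}$ be the weak closure of $\{\delta_u\mid F_j(u)<q\}$. It contains the midpoint of any two elements of the latter set, and hence is convex.

Fix a nonempty $C=C_{j,q}$, a function $\varphi=\varphi_k$, and signs $r_n\xrightarrow{w^*}0$. The set
$$
D=\{(g,h)\in\mathcal H^2\mid\operatorname{dist}_{\mathcal H}(g+r_nh,C)\to0\}
$$
is convex and norm closed, hence weakly closed. Let $F_j(u),F_j(v)<q$. For any sign $\sigma$, the choice $W_n=\{\sigma r_n=1\}$ shows that
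$$
\Bigl(\frac{\delta_u+\delta_v}2,\ \sigma\,\frac{\delta_u-\delta_v}2\Bigr)\in D.
$$
Signs are $w^*$-dense in the unit ball of $L_\infty$, so this remains true whenever $|\sigma|\le1$. Taking $\sigma=2\varphi(u)-1$, we obtain $T(\delta_u,\delta_v)\in D$, where
$$
T(\eta,\eta')=\Bigl(\frac{\eta+\eta'}2,\ \bigl(\varphi-\tfrac12\bigr)\eta-\bigl(\eta(\varphi)-\tfrac12\bigr)\eta'\Bigr).
$$
The map $T$ is separately weakly continuous on $\mathcal Y\times\mathcal Y$. Hence, for every $\eta\in C$,
$$
T(\eta,\eta)=\bigl(\eta,(\varphi-\eta(\varphi))\eta\bigr)\in D.
$$
The null sequence $(r_n)$ was arbitrary. By (C), for each $\eta\in C$ both Young measures
$$
\eta_\xi^\pm=\bigl(1\pm e_\xi(\varphi-\eta(\varphi))\bigr)\eta \tag{7.1}
$$
belong to $C$ for all but countably many $\xi$. Also, for any $\eta\in\mathcal Y$ and any continuous linear functional $\ell$ on $\mathcal H$, (C) gives $\ell(\eta_\xi^\pm)=\ell(\eta)$ for all but countably many $\xi$.

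Now fix $\nu$. For each nonempty $C_{j,q}$ not containing $\nu$, choose a continuous linear functional $\ell_{j,q}$ with $\ell_{j,q}(\nu)<\inf_{C_{j,q}}\ell_{j,q}$. Let $Z$ consist of those $\eta\in\mathcal Y$ that belong to every $C_{j,q}$ containing $\nu$ and agree with $\nu$ on all the chosen functionals. This set is compact and convex, and contains $\nu$. Let $\eta$ be an extreme point of $Z$.

Fewer than $\kappa$ conditions define $Z$. So, for each $\varphi=\varphi_k$, some index $\xi$ puts both measures (7.1) in $Z$. Their midpoint is $\eta$, and extremality forces
$$
(\varphi_k-\eta_x(\varphi_k))\eta_x=0\quad\text{for a.e. }x.
$$
The functions $\varphi_k$ separate the points of $Y$, so $\eta=\delta_u$ for some $u\in\mathcal U$. By construction, $\delta_u$ and $\nu$ belong to exactly the same sets $C_{j,q}$. Formula (2.4) gives $F_j(u)=\overline F_j(\nu)$ for all $j$. ∎

**Remark 7.2.** For countably many functionals $F_j(u)=\int\psi_j(x,u(x))\,dm(x)$ with $\psi_j\in L_1(X;C(Y))$, Theorem 7.1 reduces to the purification principle of [13, 16] for compact $Y$. In general, compactness of $\mathcal Y$ and the proof of Theorem 5.1 show that, on a saturated space, every feasible problem on $\mathcal U$ with an lsc midpoint quasiconvex objective and fewer than $\kappa$ such constraints has an optimal solution.
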